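# EXPECTED NUMBER OF ITERATIONS BELOW √n FOR PERTURBED BOUNDED LINEAR PROGRAMS WITH AN ARBITRARY MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Todd's probabilistic linear programming model with an arbitrary fixed constraint matrix. Only the interior point that defines the right-hand side and the cost is random. It is uniform in a cube of side $\tau$, and the feasible region is assumed to lie in $[0,R]^n$. If $R^4\le\tau^{12}n$, a smoothing phase followed by a weighted interior-point phase finds the exact optimum in $\tilde O(n^{7/15}R^{2/15}\tau^{-2/5})$ expected iterations. In particular, every feasible linear program with variables in $[0,1]$ and costs in $[-1,1]$ can be solved in $\tilde O(n^{7/15})$ expected iterations after a random perturbation of fixed size of its bounds and costs. For Todd's unperturbed model with symmetric stable entries of any index we prove the weaker bound $O(\sqrt n\ln n)$.

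*Mathematics subject classification:* 90C05, 90C51, 68Q25.

*Key words:* Linear programming, Interior-point algorithms, Probabilistic models, Smoothed analysis, Expected number of iterations.

## 1. Introduction

The standard bound for the interior-point algorithms that followed Karmarkar [9] is $O(\sqrt nL)$ iterations, for a linear program (LP) with $n$ variables and input length $L$. Lee and Sidford [10] replaced $n$ by the rank of the constraint matrix, up to logarithms. When the rank is proportional to $n$, smaller powers of $n$ are known for special problems, such as approximate undirected flows [4] and unit-capacity flows [11].

Probabilistic analysis has mainly removed the factor $L$. For Todd's Gaussian models [15], Ye [18] obtained $O(\sqrt n\ln n)$ iterations with high probability. Anstreicher et al. [1] and Huang [6] obtained expected bounds $O(n\ln n)$ and $O(n^{1.5})$. The smoothed analyses [5, 14] perturb the whole matrix and keep the factor $\sqrt n$. The smaller "anticipated" bounds of Mizuno, Todd and Ye [13] rest on a heuristic assumption at every step.

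Huang [7] proved the bound $O(n^{1.5})$ for Cauchy matrices and asked two questions. Does it hold for every stable law? Can a probabilistic analysis reduce the factor $\sqrt n$?

Our main result, Theorem 4.3, answers the second question for bounded feasible regions, with no randomness in the matrix. We perturb only the right-hand side and the cost, by an amount $\tau$, and assume that the feasible region lies in $[0,R]^n$ with $R^4\le\tau^{12}n$. The exact optimum is then found in
$$\tilde O\big(n^{7/15}R^{2/15}\tau^{-2/5}\big)$$
expected iterations. The matrix may be sparse, ill-conditioned or drawn from any stable law. Theorem 5.1 answers the first question in Huang's own model, with the bound $O(\sqrt n\ln n)$. We do not go below $\sqrt n$ in that model.

Here $\tilde O$ hides powers of $\ln n$. An *iteration* is a bounded number of componentwise operations and of products and inversions of matrices of order $O(n)$, in exact real arithmetic. The recent method of Jiang, Kyng and Zöcklein [8] has logarithmically many outer steps, but each contains a long sequential loop and is not an iteration in this sense.

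The proof has two new parts. The first is a deterministic algorithm that needs about $\sqrt k$ iterations, where $k$ measures how far its starting point and the optimum are from splitting cleanly into basic and nonbasic variables. Its weights are a two-sided version of those of Vaidya [16] and Lee and Sidford [10]. The use of such a splitting goes back to Vavasis and Ye [17]. The second part is a volume inequality which shows that $k$ is small on average, for every matrix. We also use an isolation argument in the spirit of Beier and Vöcking [2], and we compute the starting point by the accelerated method of Carmon et al. [3].

Section 2 describes the model and proves the probabilistic lemmas. Section 3 gives the interior-point algorithm and its stopping criterion. The expected number of iterations is bounded in Section 4. Section 5 treats stable matrices, and Section 6 lists what remains open.

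## 2. The Probabilistic Model

Fix $A\in\mathbb R^{m\times n}$ of rank $m<n$, vectors $\bar x,\bar s\in[0,1]^n$, and $0<\tau\le1$. We assume $n\ge8$. Let $\hat x_j$ be uniform on $[\bar x_j+\tau,\bar x_j+2\tau]$ and $\hat s_j$ uniform on $[\bar s_j+\tau,\bar s_j+2\tau]$, all independent. As in Todd's model, the problem is
$$\text{(LP)}\qquad\text{minimize }\hat s^Tx\quad\text{subject to }Ax=A\hat x,\ x\ge0 .$$
A primal-dual pair $(x,s)$ is feasible if it is nonnegative and
$$x-\hat x\in\ker A,\qquad s-\hat s\in\operatorname{im}A^T.\tag{1}$$
Any two pairs satisfying (1) obey
$$(x-x')^T(s-s')=0.\tag{2}$$
In Section 4 we assume that the primal feasible region always lies in $[0,R]^n$, where $R\ge1$. The algorithm is given $A$, $A\hat x$, $\hat s$, $R$ and $\tau$.

**Example.** Take any feasible problem $\min\{c^Tx:A_0x=b,\ 0\le x\le e\}$ with $\|c\|_\infty\le1$, where $e$ is the vector of ones. Add slack variables for the upper bounds, let $\bar x$ be any feasible point, and put $\bar s=(c^+,c^-)$. After a translation, (LP) has the same equations $A_0x=b$. Each bound is relaxed by an independent uniform amount in $[\tau,2\tau]$, and each cost is changed by the difference of two independent uniform variables on $[0,\tau]$. Here we may take $R=5$.

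A *monotone curve* is a pair of continuous, piecewise $C^1$ functions $\varphi,\psi$ on $\mathbb R$ such that $\varphi$ is nondecreasing, $\psi$ is nonincreasing and $\varphi(\zeta)-\psi(\zeta)=\zeta$. A *solution on the curve* is a pair satisfying (1) with $(x_j,s_j)=(\varphi(\zeta_j),\psi(\zeta_j))$ for all $j$. The optimal pairs of (LP) are the solutions on the curve $(\zeta^+,\zeta^-)$.

**Lemma 2.1.** *Fix a monotone curve, an index $j$, a number $\varepsilon\ge0$, and all $\hat x_i,\hat s_i$ with $i\ne j$. Call a value of $(\hat x_j,\hat s_j)$ critical if some solution has $0\le x_j,s_j\le\varepsilon$. No two critical values $(\alpha,\beta)$, $(\alpha',\beta')$ satisfy $\alpha'-\alpha>\varepsilon$ and $\beta-\beta'>\varepsilon$. In the model above, $(\hat x_j,\hat s_j)$ is critical with probability at most $2\varepsilon/\tau$.*

*Proof.* Let $\Delta$ denote the difference between the two solutions. By (1),
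$$\sum_{i\ne j}\Delta x_i\Delta s_i+(\Delta x_j-\Delta\alpha)(\Delta s_j-\Delta\beta)=0 .$$
The sum is nonpositive by monotonicity. The two inequalities would make the last product negative, which is impossible.

Hence the critical values of $\alpha$ on each line $\alpha+\beta=\text{const}$ lie in an interval of length $\varepsilon$. The critical set therefore has area at most $2\tau\varepsilon$ in a square of side $\tau$. ∎

With $\varepsilon=0$, the lemma shows that almost surely every optimal pair is strictly complementary. The optimal pair $(x^*,s^*)$ is then unique and nondegenerate. Moreover, $\xi=\min_j(x_j^*+s_j^*)$ satisfies
$$P(\xi\le\varepsilon)\le2n\varepsilon/\tau.\tag{3}$$

We next measure the coupling between the two sides of a partition $(B,N)$ of $\{1,\dots,n\}$. The set $B$ need not be a basis. For a positive vector $a$, let $D$ be diagonal with $D_{jj}=1/a_j$ on $B$ and $D_{jj}=a_j$ on $N$. Put
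$$P=D^{1/2}A^T(ADA^T)^{-1}AD^{1/2},\qquad \kappa_j(a)=\begin{cases}1-P_{jj},&j\in B,\\P_{jj},&j\in N,\end{cases}\qquad\rho(a)=\sum_j\kappa_j(a).$$
By the Cauchy–Binet formula,
$$J(a):=\det(ADA^T)\prod_{j\in B}a_j=\sum_{|T|=m}(\det A_T)^2\prod_{j\in T\triangle B}a_j .$$
Thus $\ln J$ is a convex function of $\ln a$. Differentiation shows that its gradient is $\kappa$ and that its Hessian $C$ has the entries
$$C_{jj}=\kappa_j(1-\kappa_j)=\sum_{i\ne j}P_{ij}^2,\qquad C_{ij}=\mp P_{ij}^2\quad(i\ne j).$$
The sign is minus exactly when $i$ and $j$ lie on the same side. For a nonnegative vector $\omega$ we write $\|h\|_\omega^2=\sum_j\omega_jh_j^2$.

**Lemma 2.2.**

(a) *We have $\sum_i|C_{ij}|\le2\kappa_j$, and hence $|h^TCh'|\le2\|h\|_\kappa\|h'\|_\kappa$.*

(b) *The diagonal block of $C$ on either side is $\operatorname{diag}\kappa-(Q_{ij}^2)$, where $Q=I-P$ on $B$ and $Q=P$ on $N$. It is at most $\operatorname{diag}\kappa$ in the semidefinite order.*

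(c) *If $\ln a$ moves with velocity $\eta$, then $\sum_i|\dot C_{ij}|\le8\|\eta\|_\infty\kappa_j$.*

(d) *For $\lambda\ge1$ we have $\rho(\lambda a)\le\lambda^2\rho(a)$.*

(e) *If $a_j\le a'_j$ for all $j$ outside a set $S$, then $\rho(a)\le\rho(a')+2\sum_{j\in S}\kappa_j(a)$.*

*Proof.* Parts (a) and (b) follow from the formulas for $C$, the Cauchy–Schwarz inequality and the Schur product theorem. Part (d) follows from (a) by integration.

For (c), let $H=\dot DD^{-1}$. Then $\dot P=\frac12HQ+\frac12QH-QHQ$ holds both for $Q=P$ and for $Q=I-P$. So column $j$ of $\dot P$ has norm at most $2\|\eta\|_\infty\sqrt{\kappa_j}$. Therefore $\sum_{i\ne j}2|P_{ij}\dot P_{ij}|\le4\|\eta\|_\infty\kappa_j$, and this sum also bounds $|\dot C_{jj}|$.

For (e), note that $\sum_B\kappa_j-\sum_N\kappa_j=|B|-m$ is constant. Lower $a_j$ to $\min(a_j,a_j')$ for $j\in S\cap N$. By the signs of $C$, no $\kappa_i$ with $i\in N\setminus S$ decreases, and no $\kappa_i$ with $i\in B$ increases. Hence $\rho$ falls by at most $2\sum_{S\cap N}\kappa_j(a)$. Now do the same on $S\cap B$. The resulting vector is at most $a'$, and $\rho$ is nondecreasing in every coordinate because $C$ has nonnegative row sums. ∎

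The following volume inequality is the reason that no assumption on $A$ is needed.

**Lemma 2.3.** *Let $\nu>0$. Suppose that a monotone curve has a solution for every possible $(\hat x,\hat s)$, that the solution is almost surely unique, and that every solution satisfies $0\le\min(x_j,s_j)\le\sqrt\nu$ for all $j$. For the solution put $\zeta=x-s$, $B=\{j:\zeta_j\ge0\}$ and*
$$a_j=\frac{\nu}{(\sqrt\nu+|\zeta_j|)^2},\qquad d_j=\begin{cases}|\psi'(\zeta_j)|,&j\in B,\\ \varphi'(\zeta_j),&j\in N.\end{cases}$$
*Then*
$$(\ln2)\,E\rho(a)\le\frac{6n\sqrt\nu}{\tau}+E\sum_j\ln^+\frac{d_j}{a_j}.$$

*Proof.* Define a map from $\mathbb R^n\times\ker A\times\operatorname{im}A^T$ to $\mathbb R^{2n}$ by
$$\Psi(\zeta,p,p')=(\varphi(\zeta)-p,\ \psi(\zeta)-p').$$
The preimages of $(\hat x,\hat s)$ correspond to the solutions. Complementary minors of an orthogonal matrix agree up to their Laplace sign. So, in orthonormal coordinates, the absolute Jacobian of $\Psi$ is $J_0/\det(AA^T)$, where
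$$J_0=\sum_{|T|=m}(\det A_T)^2\prod_{j\in T}\varphi'(\zeta_j)\prod_{j\notin T}|\psi'(\zeta_j)|.$$
Since $\varphi',|\psi'|\le1$, we have
$$J_0\le J(a)\prod_j\max(1,d_j/a_j).\tag{4}$$

Define $\Psi_1$ in the same way from the functions
$$\varphi_1(\zeta)=\zeta^++\frac{2\nu}{\sqrt\nu+\zeta^-},\qquad\psi_1(\zeta)=\zeta^-+\frac{2\nu}{\sqrt\nu+\zeta^+}.$$
Its absolute Jacobian is $J(2a)/\det(AA^T)$. Both functions are strictly monotone, so (2) shows that $\Psi_1$ is injective.

Let $K$ be the cube on which $(\hat x,\hat s)$ is uniform. On $\Psi^{-1}(K)$, every component of $\Psi_1-\Psi$ lies in $[-\sqrt\nu,2\sqrt\nu]$. So $\Psi_1$ maps $\Psi^{-1}(K)$ into a cube of side $\tau+3\sqrt\nu$. The points where $J_0$ vanishes or is undefined have a null image under $\Psi$. The area formula, applied to both maps, gives
$$\tau^{2n}E\,\frac{J(2a)}{J_0}\le\operatorname{vol}\Psi_1(\Psi^{-1}(K))\le(\tau+3\sqrt\nu)^{2n}.$$
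By Jensen's inequality, $E\ln(J(2a)/J_0)\le6n\sqrt\nu/\tau$. Convexity gives $(\ln2)\rho(a)\le\ln J(2a)-\ln J(a)$. Together with (4), these prove the lemma. ∎

## 3. A Weighted Path and Its Stopping Criterion

This section is deterministic. Fix a partition $(B,N)$ and a number $\nu_0>0$. For a pair $(x,s)$, write $(z_j,w_j)=(x_j,s_j)$ on $B$ and $(z_j,w_j)=(s_j,x_j)$ on $N$. Thus $z$ collects the variables that the partition predicts to be positive. Define the *degeneracy* of $z\ge0$ by
$$\deg z=\inf_{a>0}\Big(\rho(a)+\#\{j:a_jz_j^2<\nu_0\}\Big).$$

**Theorem 3.1.** *Suppose that (LP) has a nondegenerate optimal pair $(x^*,s^*)$, and let $\xi=\min_j(x_j^*+s_j^*)$. Let $(\tilde x,\tilde s)$ be a strictly positive feasible pair. Put $q_j=\tilde x_j\tilde s_j$ and*
$$k_0=\sum_jq_j/\nu_0,\qquad k=\max\{1,k_0,\deg\tilde z,\deg z^*\}.$$
*Let $U$ be the ratio of the largest to the smallest of $q_1,\dots,q_n,\nu_0$. Starting from $(\tilde x,\tilde s)$, and without knowing $k$, one can find $(x^*,s^*)$ in*
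$$\sqrt k\,\big(1+\ln^+(\nu_0/\xi^2)\big)\,(\ln nU)^{O(1)}$$
*iterations.*

For $B=\emptyset$ we have $\rho\equiv m$, and the choice $\nu_0=\sum_jq_j$ gives $k\le2m$. This is the rank bound of [10]. We shall instead use a partition that is nearly optimal.

We first define the path. It has parameters $\theta,\nu,\gamma$ and an auxiliary vector $v>0$. For each side $I\in\{B,N\}$ put
$$a_j^I=\begin{cases}\nu v_j^\gamma/z_j^2,&j\in I,\\(\theta q_j+\nu)/z_j^2,&j\notin I,\end{cases}\qquad\kappa^I=\kappa(a^I),\qquad C^I=C(a^I).$$
Let $\bar\kappa_j=\kappa_j^I$ for $j\in I$, and let
$$W_j=\frac1n+\kappa_j^B+\kappa_j^N,\qquad\Omega=\sum_jW_j .$$
The path consists of positive solutions of (1) and
$$z_jw_j=\theta p_j+\nu W_j,\qquad v_j=\frac1n+\bar\kappa_j\qquad(j=1,\dots,n),\tag{5}$$
where the constants $p_j$ are chosen below. On the path, $1/n\le v_j\le\min(2,W_j)$ and $W_j\le3$.

We start with $z=\tilde z$, $\theta=1$, $\gamma=0$ and $\nu=\nu_1:=\min(\nu_0,\min_jq_j/12)$. Since $\gamma=0$, the initial values $v^0$, $W^0$ and $\Omega^0$ are explicit. We set $p=q-\nu_1W^0$. Then (5) holds at the start, and $9\nu_1\le p_j\le q_j$.

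Let $\ell=\ln n$. The parameters depend on a time $t$ in three stages.

1. The exponent $\gamma$ increases at speed $1/\ell$ from $0$ to $1-1/\ell$.
2. Then $\ln\nu$ increases at unit speed until $\nu=\nu_0$.
3. Then $\ln\theta$ and $\ln\nu$ decrease at unit speed, so that $\nu=\theta\nu_0$.

To linearize (5), put $\omega=\theta p/\nu+W$ and use the scaled increments $h=dz/z$, $g=z\,dw/\nu$ and $u=dv/v$. Products and quotients of vectors are componentwise. Let $\Pi_I$ be the coordinate projection onto $I$. With right-hand sides $f_1,f_2$, the linear system consists of the homogeneous form of (1) and
$$g+\omega h=\sum_IC^I(\gamma\Pi_Iu-2h)+f_1,\tag{6}$$
$$vu=\sum_I\Pi_IC^I(\gamma\Pi_Iu-2h)+f_2.\tag{7}$$

**Lemma 3.2.** *At any positive $(z,v)$ with $\bar\kappa\le(1+\frac1{2\ell})v$, this system has a unique solution, and*
$$\|h\|_\omega+\|g\|_{1/\omega}+\|u\|_v=O(\ell^2F),\qquad F=\|f_1\|_{1/\omega}+\|f_2\|_{1/v}.$$

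*Proof.* The hypothesis gives $\gamma\bar\kappa\le(1-\frac1{2\ell})v$, and (2) gives $h^Tg=0$. Take the inner product of (6) with $2h$ and of (7) with $\gamma u$, and add. By Lemma 2.2(b), the terms containing $C^I$ sum to
$$\sum_I\big(\gamma^2(\Pi_Iu)^TC^I\Pi_Iu-4h^TC^Ih\big)\le\gamma\Big(1-\frac1{2\ell}\Big)\|u\|_v^2 .$$
Hence
$$2\|h\|_\omega^2+\frac\gamma{2\ell}\|u\|_v^2\le2F\|h\|_\omega+\gamma F\|u\|_v,$$
and so $\|h\|_\omega=O(\sqrt\ell F)$.

The inner product of (7) with $u$, together with Lemma 2.2(a),(b) and $\kappa^I\le\omega$, gives $\|u\|_v/(2\ell)=O(\|h\|_\omega+F)$. The bound on $g$ follows from (6) and Lemma 2.2(a). The system is square, so these bounds also show that it is nonsingular. ∎

**Lemma 3.3.** *Along the path, $\Omega=O(k)$.*

*Proof.* Let $z'$ be $\tilde z$ or $z^*$. Choose $a'$ with $\rho(a')+\#\{j:a'_jz_j'^2<\nu_0\}\le2k$, and let $S=\{j:z'_j>8z_j\}$. At most $k$ indices have $q_j>\nu_0$. So, outside $S$ and at most $3k$ further indices,
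$$a_j^I\le3\nu_0/z_j^2\le192\,a_j'.$$
Apply Lemma 2.2(d),(e) to $a^B$ and to $a^N$. Since $\Omega=1+\rho(a^B)+\rho(a^N)$, we obtain
$$\Omega\le O(k)+2\sum_{j\in S}W_j\le O(k)+\frac14\sum_jW_j\frac{z'_j}{z_j}.\tag{8}$$
At the start, the choice $z'=\tilde z$ gives $\Omega^0=O(k)$.

In stages 1 and 2, equation (2) for the path point and $(\tilde x,\tilde s)$ reads
$$\sum_j(p_j+\nu W_j)\frac{\tilde z_j}{z_j}+\sum_jq_j\frac{z_j}{\tilde z_j}=2\sum_jp_j+\nu\Omega+\nu_1\Omega^0 .$$
Since $q\ge p$ and $r+1/r\ge2$ for $r>0$, it follows that $\sum_jW_j\tilde z_j/z_j\le\Omega+\Omega^0$.

In stage 3, equation (2) for the path point and the optimal pair gives $w^Tz^*\le z^Tw\le\nu(k_0+\Omega)$. Thus $\sum_jW_jz_j^*/z_j\le\Omega+k_0$.

In both cases (8) yields $\Omega=O(k)$. ∎

**Lemma 3.4.** *The path exists for all times. Every $\ln z_j$ and $\ln v_j$ moves at speed $O(\ell^3\sqrt{\Omega+k_0})$.*

*Proof.* The velocity solves (6) and (7) with
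$$f_1=\frac{\dot\theta p+\dot\nu W}{\nu}+\sum_IC^I\eta^I,\qquad f_2=\sum_I\Pi_IC^I\eta^I,$$
where $\eta^I$ is the time derivative of $\ln a^I$ at fixed $(z,v)$. We have $\|\eta^I\|_\infty\le1$, so $|f_2|\le2v$. Also $|f_1|=O(W)$ in stages 1 and 2, and $|f_1|=O(\omega)$ in stage 3. Therefore $F^2=O(\Omega+k_0)$.

Let $j\in B$, and form $D$ and $P$ from $a^B$. Since $A\dot x=0$, the vector $D^{-1/2}\dot x$ lies in the range of $I-P$. The square of its $j$th component is therefore at most $\kappa_j^B$ times its squared norm. This says
$$v_j^\gamma h_j^2\le\bar\kappa_j\Big(\sum_{i\in B}v_i^\gamma h_i^2+\sum_{i\in N}\frac{\nu g_i^2}{\theta q_i+\nu}\Big).$$
We have $\bar\kappa_j\le v_j\le2v_j^\gamma$ and $\nu\omega_i\le3(\theta q_i+\nu)$. Moreover $v_i^\gamma\le3\omega_i$. In stage 1 this holds because $\omega_i\ge9$, and afterwards because $v_i^{-1/\ell}\le3$. Consequently
$$h_j^2\le6\big(\|h\|_\omega^2+\|g\|_{1/\omega}^2\big).$$
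For $j\in N$ the same bound follows from $a^N$, since $D^{1/2}\dot s$ lies in the range of $P$. By Lemma 3.2, $\|h\|_\infty=O(\ell^2F)$.

Now let $j\in I$, and let $Q$ be the projection in Lemma 2.2(b) for $a^I$ and the side $I$. We have $\sum_iQ_{ij}^2=\bar\kappa_j$, and $Q_{ij}^2\le\bar\kappa_i\bar\kappa_j$ for $i\in I$. The Cauchy–Schwarz inequality gives $\sum_{i\in I}Q_{ij}^2|u_i|\le\bar\kappa_j\|u\|_v$. Row $j$ of (7) then gives
$$(1-\gamma)|u_j|\le\|u\|_v+4\|h\|_\infty+2 .$$
This proves the speed bound. The path exists locally by Lemma 3.2 and the implicit function theorem. The speed bound allows it to be continued indefinitely. ∎

*Proof of Theorem 3.1.* Write $y=(z,v)$, and write (5) as $w=f_t(y)$, $G_t(y)=0$, where $G_t(y)=v-e/n-\bar\kappa$. Put $\beta=c/\ell^2$, with $c$ a small absolute constant.

Suppose that $\bar y$ approximates the path point $y(t)$ with componentwise relative error at most $\beta/4$. Advance the time to
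$$t'=t+\frac{c\beta}{\ell^3\sqrt{\Omega+k_0}},$$
with $\Omega$ evaluated at $\bar y$ and time $t$. By Lemma 2.2(a), changing $\ln y$ and $t$ by $O(\beta)$ changes every $\kappa_j^I$ by a factor $1+O(\beta)$. Lemma 3.4 therefore shows that $y(t')$ lies in the box
$$\mathcal B=\{y:|y_j/\bar y_j-1|\le\beta\text{ for all }j\}.$$
It also follows that $\bar y$ satisfies the hypothesis of Lemma 3.2 at time $t'$.

We drop the subscript $t'$. For $y\in\mathcal B$, let $\Phi(y)=y^+$, where $(z^+,w^+)$ satisfies (1) and
$$w^+=f(y)+f'(\bar y)(y^+-y),\qquad0=G(y)+G'(\bar y)(y^+-y).$$
Use the norm $(\|h\|_\omega^2+\|u\|_v^2)^{1/2}$, with scalings and weights frozen at $\bar y$. The difference $\Phi(y_1)-\Phi(y_2)$ solves (6) and (7) at $\bar y$. Its right-hand sides are obtained by integrating $f'(y)-f'(\bar y)$ and $G'(y)-G'(\bar y)$ along the segment from $y_2$ to $y_1$.

On $\mathcal B$ the diagonal factors in these derivatives vary by a factor $1+O(\beta)$. By Lemma 2.2(c), $C^I$ varies by a symmetric matrix with absolute row sums $O(\beta)\kappa_j^I$. As in Lemma 2.2(a), this gives $F=O(\beta)\|y_1-y_2\|$. By Lemma 3.2, $\Phi$ is $\frac12$-Lipschitz if $c$ is small.

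Follow each application of $\Phi$ by componentwise projection onto $\mathcal B$. The projection is nonexpansive in our diagonal norm, and $y(t')$ is a fixed point of both maps. The weights of the norm lie between $1/(2n)$ and $O(U)$. So $O(\ln nU)$ iterations restore the relative accuracy $\beta/4$. By Lemma 3.3, each unit of time costs $O(\sqrt k\,\ell^5\ln nU)$ iterations. Stages 1 and 2 last $O(\ln nU)$ units of time.

We stop by the criterion of Mehrotra and Ye [12]. After each step we know $z$ and $w$ within a factor $2$. We test whether the resulting set $\{j:x_j\ge s_j\}$ is an optimal basis.

In stage 3 we have $x^Ts=O(\nu k)$ and $x_js_j\ge\nu/n$. By (2), $x^Ts^*+s^Tx^*=x^Ts$. If $x_j^*>0$, it follows that $s_j=O(\nu k/\xi)$, and so
$$\frac{s_j}{x_j}=\frac{s_j^2}{x_js_j}=O\Big(\frac{nk^2\nu}{\xi^2}\Big).$$
The symmetric bound holds if $s_j^*>0$. The test therefore succeeds once $\nu\le c\,\xi^2/(nk^2)$. Since $k\le2nU$, stage 3 lasts $O(\ln nU)+\ln^+(\nu_0/\xi^2)$ units of time. ∎

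## 4. The Expected Number of Iterations

We return to the model of Section 2 and assume $R^4\le\tau^{12}n$. We need a starting point for which $k$ is small. For a large absolute constant $C_0$, put
$$\delta=\frac{(R^4\tau^3/n)^{1/5}}{(C_0\ln n)^3},\qquad\nu_0=\delta^{2/3},\qquad\Lambda=\frac{100n}\tau,\qquad\delta_1=\delta\ln\frac{\Lambda R^2}{\delta^2}.$$
All these numbers and their reciprocals are bounded by fixed polynomials in $n$. Since $\delta^{1/3}\le\tau/(C_0\ln n)$, we can choose $C_0$ so that
$$16\delta\le16\delta_1\le\tau\nu_0\le\tau.\tag{9}$$
Consider the strictly decreasing function
$$\sigma(r)=\frac\Lambda{1+\exp(r/\delta)}+\frac{\delta(2R-r)}{R^2}.$$
The choice of $\delta_1$ gives
$$\sigma(r)\le3\delta/R,\qquad|\sigma'(r)|\le2\delta/R^2\qquad(r\ge\delta_1).\tag{10}$$
Let $x^\delta$ minimize the strongly convex function
$$\hat s^Tx-\sum_j\int_0^{x_j}\sigma(r)\,dr\qquad\text{subject to }Ax=A\hat x,\tag{11}$$
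and put $s^\delta=\sigma(x^\delta)$. Then $(x^\delta,s^\delta)$ is the unique solution on the monotone curve given by the graph of $\sigma$.

To compute it we use the following result of Carmon et al. [3, Corollary 12]. Let $\phi$ be convex with an $L_0$-Lipschitz gradient, and suppose that $|\nabla^3\phi(x)[p,p,h]|\le M\|h\|_2\,p^T\nabla^2\phi(x)p$ for all $x,p,h$. Suppose that a minimizer $u^*$ of $\phi(Zu)$ satisfies $\|Z(u_0-u^*)\|_2\le\Delta$. Then, starting from $u_0$, one can minimize $\phi(Zu)$ to additive error $\varepsilon$ by solving
$$(1+M\Delta)^{2/3}\big(\ln(2+M\Delta+L_0\Delta^2/\varepsilon)\big)^{O(1)}$$
linear systems with matrices of the form $Z^T(\nabla^2\phi+\lambda I)Z$.

**Lemma 4.1.** *We have $\delta\le x_j^\delta\le R$ and $s_j^\delta\ge\delta/R$ for all $j$. Moreover*
$$\sum_js_j^\delta\le21n/\tau,\qquad(x^\delta)^Ts^\delta\le24\delta_1n/\tau .$$
*A feasible pair $(\tilde x,\tilde s)$ within $\delta/(2R)$ of $(x^\delta,s^\delta)$ in every component can be found in $\tilde O((R\sqrt n/\delta)^{2/3})$ iterations.*

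*Proof.* We omit the superscript. By (2), the numbers $t_j=(x_j-\hat x_j)(s_j-\hat s_j)$ sum to zero. If $x_j\ge\hat x_j$, then $s_j<\tau\le\hat s_j$ by (9) and (10). So $t_j>0$ requires $x_j<\hat x_j\le\min(3,R)$ and $s_j<\hat s_j\le3$. In that case $x_j$ and $s_j$ are positive, and $t_j\le9$. Hence $\sum_jt_j^-\le9n$.

If $x_j\le\tau/2$, then $t_j^-\ge\frac\tau2(s_j-3)^+$. Otherwise $s_j\le3$. Therefore
$$\sum_js_j^+\le21n/\tau<\sigma(\delta).$$
It follows that $x_j>\delta$ for every $j$. So $x$ is feasible, $x_j\le R$, and $s_j\ge\delta/R$. By (10), $x_js_j\le\delta_1s_j+3\delta$, which bounds the gap.

The objective in (11) is separable and $|\sigma''|\le|\sigma'|/\delta$, so the quoted result applies with $M=1/\delta$. Let the columns of $Z$ be an orthonormal basis of $\ker A$, and take the least-norm solution of $Ax=A\hat x$ as origin. Then we may take $\Delta=R\sqrt n$. The Hessian and its inverse have polynomially bounded norms, so an inverse polynomial $\varepsilon$ gives $x^\delta$ to any prescribed inverse polynomial accuracy. Call the result $\tilde x$, and let $\tilde s$ be the orthogonal projection of $\sigma(\tilde x)$ onto $\hat s+\operatorname{im}A^T$. For small enough $\varepsilon$ this pair has the stated accuracy, and it is then positive. ∎

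**Lemma 4.2.** *For this pair and $B=\{j:\tilde x_j\ge\tilde s_j\}$, the number $k$ of Theorem 3.1 satisfies $Ek=\tilde O(1+n\delta^{1/3}/\tau)$.*

*Proof.* Put $K_0=n\delta^{1/3}/\tau$, so that $K_0=n\sqrt{\nu_0}/\tau=n\delta/(\tau\nu_0)$. Lemma 4.1 gives $k_0=\tilde O(K_0)$. By (9) and (10), $\min(x_j^\delta,s_j^\delta)\le\sqrt{\nu_0}$ for every $j$.

Let $\zeta^\delta=x^\delta-s^\delta$ and $\zeta^*=x^*-s^*$. Let $S$ be the set of indices that satisfy at least one of
$$|\zeta_j^\delta|\le\sqrt{\nu_0},\qquad|\zeta_j^*|\le\sqrt{\nu_0},\qquad\zeta_j^\delta\zeta_j^*<0,\qquad s_j^\delta>\frac{\nu_0}{16\delta}.$$
By Lemma 2.1, the first two conditions hold for $O(K_0)$ indices in expectation. An index that satisfies the third condition but neither of the first two contributes more than $\nu_0$ to
$$(x^\delta)^Ts^*+(s^\delta)^Tx^*=(x^\delta)^Ts^\delta .$$
Lemma 4.1 bounds the number of these indices, and of those satisfying the fourth condition, by $\tilde O(K_0)$. Thus $E|S|=\tilde O(K_0)$.

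We apply Lemma 2.3 with $\nu=\nu_0$ to $\zeta^*$ and to $\zeta^\delta$. For $\zeta^*$, every $d_j$ is zero. For $\zeta^\delta$, we claim that $d_j\le a_j$ outside $S$. If $\zeta_j^\delta>0$, then (9) and (10) give
$$d_j\le\frac{2\delta}{R^2}\le\frac{\nu_0}{4R^2}\le a_j .$$
If $\zeta_j^\delta<0$, the first term of $\sigma(x_j^\delta)$ is at least $s_j^\delta/2$. So $|\sigma'(x_j^\delta)|\ge s_j^\delta/(4\delta)$, and
$$d_j\le\frac{4\delta}{s_j^\delta}\le\frac{\nu_0}{4(s_j^\delta)^2}\le a_j .$$
On $S$ we have $\ln^+(d_j/a_j)\le\ln(1/a_j)=O(\ln n)$. For both solutions we conclude that $E\rho(a)=\tilde O(K_0)$, where $\rho$ refers to the partition given by the signs of that solution.

Outside $S$, these two partitions agree with $(B,N)$. Moving an index to the other side and replacing $a_j$ by $1/a_j$ leaves $D$ unchanged, and changes $\rho$ by at most $1$. For each solution we thus obtain a vector $a'$ with $\rho(a')\le\rho(a)+|S|$, now relative to $(B,N)$.

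Outside $S$ we have $\tilde z_j\ge|\zeta_j^\delta|/2$ and $z_j^*=|\zeta_j^*|$. So the corresponding vector $a'$ satisfies $16a_j'\tilde z_j^2\ge\nu_0$ or $16a'_j(z_j^*)^2\ge\nu_0$, respectively. By Lemma 2.2(d), each of $\deg\tilde z$ and $\deg z^*$ is at most $256(\rho(a)+|S|)+|S|$ for its own vector $a$. Taking expectations completes the proof. ∎

We can now prove the main result.

**Theorem 4.3.** *In the model of Section 2, let $A$ be any matrix of full row rank. Suppose that the feasible region always lies in $[0,R]^n$, and that $1\le R^4\le\tau^{12}n$. Then the algorithm of Lemma 4.1 followed by that of Theorem 3.1 finds the exact optimal pair of (LP) in an expected number of iterations*
$$\tilde O\big(n^{7/15}R^{2/15}\tau^{-2/5}\big).$$
*The implied constants are absolute.*

*Proof.* By Lemma 4.1, $U$ is polynomially bounded. By (3), $E(1+\ln^+(\nu_0/\xi^2))^2=O(\ln^2n)$. Theorem 3.1, the Cauchy–Schwarz inequality and Lemma 4.2 bound the expected total number of iterations by
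$$\tilde O\Big(1+\big(R\sqrt n/\delta\big)^{2/3}+\big(n\delta^{1/3}/\tau\big)^{1/2}\Big).$$
With our choice of $\delta$, both main terms are $\tilde O(n^{7/15}R^{2/15}\tau^{-2/5})$. ∎

By Markov's inequality the same bound, with one more factor $\ln n$, holds with probability tending to one. For the Example of Section 2 with fixed $\tau$ and large $n$, it is $\tilde O(n^{7/15})$, whatever the matrix $A_0$.

## 5. The Model with Stable Entries

We now take $\hat x=\hat s=e$ and let $A$ be random, as in [7]. The primal-dual algorithms considered there start at $(e,e)$, keep every $x_js_j$ above a constant multiple of $x^Ts/n$, and reduce the gap by a factor $\varepsilon$ in $O(\sqrt n\ln(n/\varepsilon))$ iterations. They identify the optimal partition in
$$O\big(\sqrt n\,(\ln n+\ln^+(1/\xi))\big)\tag{12}$$
iterations [7, Theorem 3.2]; see also [12].

**Theorem 5.1.** *Let the columns of $A$ be independent, each with a density that is nonincreasing along every ray from the origin. Then these algorithms need $O(\sqrt n\ln n)$ iterations, both in expectation and with probability at least $1-1/n$. In particular this holds for independent symmetric stable entries of any index $0<\alpha\le2$, with a constant that does not depend on $\alpha$.*

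*Proof.* Fix $j$. Let $\mathcal E$ be the set of matrices for which some optimal pair has $x_j+s_j\le\varepsilon$. For $\lambda\in[1,2]$, let $A_\lambda$ be $A$ with column $j$ multiplied by $\lambda$. The substitution $(x_j,s_j)\mapsto(\lambda x_j,s_j/\lambda)$ turns the problem for $A_\lambda$ into the problem for $A$ with $(\hat x_j,\hat s_j)=(\lambda,1/\lambda)$.

Apply the first assertion of Lemma 2.1 with $2\varepsilon$ in place of $\varepsilon$. Since $|1/\lambda-1/\lambda'|\ge|\lambda-\lambda'|/4$, the values of $\lambda$ with $A_\lambda\in\mathcal E$ lie in an interval of length $8\varepsilon$.

If column $j$ has density $f$, its multiple by $\lambda$ has density $\lambda^{-m}f(\cdot/\lambda)\ge\lambda^{-m}f$. Hence
$$\frac{P(A\in\mathcal E)}{3m}\le\int_1^{1+1/m}P(A_\lambda\in\mathcal E)\,d\lambda\le8\varepsilon .$$
So the optimum is almost surely nondegenerate, and $P(\xi\le\varepsilon)\le24mn\varepsilon$. Both bounds now follow from (12). Finally, a symmetric stable law is a scale mixture of centered normal laws, so its density is nonincreasing in the absolute value. ∎

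## 6. Further Remarks

Theorem 4.3 shows that randomness in the right-hand side and the cost is enough to lower the exponent $1/2$ for bounded linear programs. The randomness enters through Lemmas 2.1 and 2.3, applied only to the starting point and the optimum. No assumption is made about the distribution of later iterates.

The result has limits. The gain in the exponent is $1/30$, far from the nearly logarithmic iteration counts seen in practice. For fixed $R$ it disappears as $\tau$ falls to $n^{-1/12}$. It concerns the weighted algorithm of Section 3, and says nothing about the usual central path.

Whether the factor $\sqrt n$ can be reduced in Huang's model with proportional dimensions is left open here. Our method would need two further facts. One is a substitute for Lemmas 2.1 and 2.3 when $\hat x=\hat s=e$ exactly. The other is a way to find the starting point without a small bound $R$ on the feasible region. A faster method for the starting point would also improve the exponent $7/15$.
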